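# The communication cost of cooperative visual-inertial structure from motion with unknown gyroscope biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Two agents that carry inertial sensors and see only each other can recover the absolute scale, but only after exchanging data. This paper determines how many bits they must exchange. We consider a fixed, sufficiently large number of images, with $N$ inertial samples between consecutive images. Measurements are noiseless, biases are constant, and the cost is the worst case over bounded, well-conditioned motions. Let $\varepsilon$ be the required accuracy and $L=\log(1/\varepsilon)$.

If the gyroscope biases are known, one message of $O(L)$ bits suffices. If both are unknown, we prove that the optimal total length of $r$ alternating messages is
$$\Theta\!\left(L\cdot\min\left\{N^{(3/4)^{r-1}},\ \Big(\frac{L}{\log L}\Big)^{3^r/(4^r-3^r)}\right\}\right)$$
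for all large $N$ and small $\varepsilon$, with constants independent of $r$. In particular, as $\varepsilon\to0$ with $N$ fixed, no single message improves on the raw samples by more than a constant factor. Two messages need $\Theta(N^{3/4})$ numbers of $L$ bits, and three need $\Theta(N^{9/16})$. The upper bound is deterministic and needs one camera and no initial guess. The lower bound holds for randomized protocols, even with two cameras whose images are shared for free.

## 1 Introduction

A monocular camera and an inertial measurement unit (IMU) determine the metric state of a vehicle in closed form [2]. The gyroscope bias can be calibrated by minimizing the residual of that solution [3]. Martinelli [1] extended both results to two agents that observe only each other. Later work solved the unbiased problem with its quadratic constraints [4], classified its singularities [5], and studied observability and estimation for pairs of IMUs [6, 7].

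In the cooperative case, the data are on two different vehicles. The closed form of [1] uses the IMU of the other agent only through a few integrals per image, so one short message is enough. The calibration step in [1, Section 6] loses this property, because it integrates the raw samples again for every trial value of the gyroscope biases.

The usual remedy is preintegration with a first-order bias correction [8, 9]. The correction is exact for the accelerometer bias [10, Proposition 7], but not for the gyroscope bias. Preintegration has been used to reduce the traffic between robots [11], also in the presence of biases [12]. We know of no communication lower bound in this literature.

This leaves two questions. *Can a better closed form retain the short message when the gyroscopes are biased? If not, how much do the agents gain by replying to each other?*

We answer both, up to constant factors, for the noiseless worst-case model of Section 2. Section 3 states the result. The first answer is negative, whatever the form of the message. The second is a tight trade-off between messages and bits, valid for large sampling rates and high accuracy. Section 4 gives a protocol that attains it. Section 5 proves the matching lower bound, which is the main contribution. Its technical lemmas are proved in the appendices.

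Several ideas come from other fields.

- The count $L^4/\log^3L$, which appears here for one message, is the classical metric entropy of entire functions of exponential type in three variables [13].
- Shaping a rotation as a function of an unknown frequency offset is the subject of ensemble control [14]. We need a quantitative version with three offsets, bounded inputs, bounded time and a constant number of input steps per polynomial coefficient.
- The message-by-message induction follows the pattern of lower bounds for pointer chasing [15].
- Fixed points of Lipschitz maps have been studied in two-party communication [16, 17] and with queries in rounds [18], where a related refinement schedule appears. Those costs are powers of $1/\varepsilon$, and the bounds do not apply to the analytic maps generated by an IMU.

## 2 The system

The unit of time is the camera period, and images are taken at times $j=0,\dots,n$. Agent 1 has a camera. Agent 2 may have a second, synchronized camera. Each IMU delivers $N$ samples per period.

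We use the following notation for agent $a\in\{1,2\}$:

- $Y_a=(\Omega^a,A^a)$ is its *record*: the gyroscope and accelerometer readings, regarded as step functions on $[0,n)$;
- $B^a_\Omega$ and $B^a_A$ are its constant biases;
- $(p^a_j,Q^a_j)\in\mathbb R^3\times SO(3)$ is its *pose* at image $j$, and $v^a$ is its initial velocity, in a freely falling frame that does not rotate.

We write $[v]y=v\times y$, and $\underline s$ for the last sampling time not after $s$. Logarithms are natural unless a base is shown. For a trial gyroscope bias $B$, define
$$\dot M^a=M^a[\Omega^a-B],\qquad M^a(0;B)=I,$$
$$\beta^a_j(B)=\int_0^j(j-s)M^a(\underline s;B)A^a(s)\,ds,\qquad \Gamma^a_j(B)=\int_0^j(j-s)M^a(\underline s;B)\,ds. \tag{1}$$
The poses are
$$Q^a_j=Q^a_0M^a(j;B^a_\Omega),\qquad p^a_j=p^a_0+jv^a+Q^a_0\big(\beta^a_j(B^a_\Omega)-\Gamma^a_j(B^a_\Omega)B^a_A\big). \tag{2}$$
These are the standard discrete integration formulas [9]. They are exact when the local angular speed and the global acceleration are constant between samples. We collect the preintegrated quantities in
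$$\Psi^a(B)=\big(M^a(j;B),\beta^a_j(B),\Gamma^a_j(B)\big)_{j\le n}.$$

As in [1], the state is
$$x=(R,V,O,B^1_\Omega,B^1_A,B^2_\Omega,B^2_A)\in\mathbb R^6\times SO(3)\times\mathbb R^{12}.$$
Here $R,V,O$ are the initial relative position, velocity and orientation in the frame of agent 1. The *absolute scale* is $\lambda=|R|$.

Let $R^a_j(x)$ be the position of the other agent in the frame of agent $a$ at image $j$. By (2), it is a polynomial in $x$, $\Psi^1(B^1_\Omega)$ and $\Psi^2(B^2_\Omega)$. A camera measures the bearing $u^a_j=R^a_j(x)/|R^a_j(x)|$. The residual of a trial state is
$$\operatorname{res}(x')=\max_{a,j}|u^a_j\times R^a_j(x')|,$$
where $a$ ranges over the agents that have a camera.

**Admissible instances.** Some motions do not determine the state, so a conditioning assumption is necessary. Fix a constant $\kappa$ and a compact set of states $\mathcal K$ with nonempty interior. The set $\mathcal K$ may be arbitrarily large. An instance $(Y_1,Y_2,x)$ is *admissible* if $x\in\mathcal K$, the readings have norm at most $\kappa$, the agents do not coincide at any image, and
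$$|x'-x|\le\kappa\operatorname{res}(x')\quad\text{for all }x'\in\mathcal K. \tag{3}$$

**Protocols.** We use the standard two-party model [19]. Each agent knows its own record and bearings. The agents send $r$ alternating binary messages, possibly empty, and the last goes from agent 2 to agent 1. Each message is self-delimiting given the earlier ones. The rules are measurable functions defined on all local data. Local computation and shared randomness are free. The cost is the maximum total length of the messages.

Let $C_r(N,\varepsilon)$ be the least cost with which agent 1 obtains $\lambda$ within $\varepsilon$, with probability at least $2/3$, on every admissible instance. Unless stated otherwise, constants depend only on $\mathcal K,n,\kappa$.

## 3 The cost of the absolute scale

### 3.1 Known gyroscope biases

The following observation is the baseline.

**Proposition 1.** *Let $\varepsilon\le1/2$. If each agent knows its gyroscope bias, one message of $O(L)$ bits gives agent 1 the state within $\varepsilon$ on every admissible instance. If only one agent knows its gyroscope bias, two such messages suffice. The accelerometer biases may be unknown.*

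### 3.2 Unknown gyroscope biases

Set
$$\gamma_r=\frac{3^r}{4^r-3^r},\qquad W=\min\Big\{N^{(3/4)^{r-1}},\ (L/\log L)^{\gamma_r}\Big\}. \tag{4}$$

**Theorem 2.** *Fix $\mathcal K$, then $n\ge n_0(\mathcal K)$, then $\kappa\ge\kappa_0(\mathcal K,n)$. There are positive constants $c_1,c_2,N_0,\varepsilon_0$ such that, with one camera or two,*
$$c_1LW\le C_r(N,\varepsilon)\le c_2LW\qquad\text{for all }N\ge N_0,\ \varepsilon\le\varepsilon_0,\ r\ge1.$$
*The upper bound is attained by a deterministic protocol that returns the entire state within $\varepsilon$. The lower bound holds even if both agents are given all the bearings and both accelerometer biases.*

Thus $W$ counts the $L$-bit numbers that must be transmitted. Its values in the two extreme regimes are as follows.

| Messages | $L/\log L\ge N^{4/3}$ | $N\ge(L/\log L)^3$ |
|---|---|---|
| 1 | $N$ | $(L/\log L)^3$ |
| 2 | $N^{3/4}$ | $(L/\log L)^{9/7}$ |
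| 3 | $N^{9/16}$ | $(L/\log L)^{27/37}$ |

Since $(3/4)^r\le\gamma_r\le4(3/4)^r$, we have $\log W=\Theta\big((3/4)^r\log\min\{N,L\}\big)$. This determines how many messages restore the cost of Proposition 1.

**Corollary 3.** *Under the hypotheses of Theorem 2, fix $c\ge2c_2$. The least $r$ with $C_r(N,\varepsilon)\le cL$ is*
$$\log_{4/3}\log\min\{N,L\}+O(1),$$
*where the additive constant may also depend on $c$.*

## 4 An optimal protocol

### 4.1 The protocol

Message $i$ enables its receiver to estimate the state within $O(e^{-\ell_i})$, where
$$\ell_1=LW^{1-(4/3)^{r-1}},\qquad \ell_i=\max\big\{\ell_1,\ 2^{i-r}LW^{1-(4/3)^{r-i}}\big\}. \tag{5}$$
This sequence is nondecreasing and $\ell_r=L$. We skip the indices $i>1$ with $\ell_i=\ell_1$, and choose the first sender so that agent 1 receives the last message.

- **First message.** The sender describes $\Psi^a$ within $O(e^{-\ell_1})$ on a fixed ball containing all biases allowed by $\mathcal K$. It sends either its rounded samples or a rounded Taylor polynomial, whichever is shorter.
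- **Later messages.** The sender already has an estimate. It announces a ball of radius $O(e^{-\ell_{i-1}})$ containing its own gyroscope bias. It sends the rounded Taylor polynomial of $\Psi^a$ at the center, of degree $\lceil2\ell_i/\ell_{i-1}\rceil$.
- **Estimation.** Each message also contains the sender's bearings, if any, within $e^{-\ell_i}$. The receiver minimizes the resulting approximate residual over the states in $\mathcal K$ for which the sender's gyroscope bias lies in the ball.

For example, take $r=2$ and very small $\varepsilon$. Agent 1 sends all its samples with only $O(LN^{-1/4})$ bits each. Agent 2 replies with a bias correction of order $O(N^{1/4})$ at full accuracy.

### 4.2 Analytic derivation

**Accuracy.** Suppose the sender's $\Psi^a$ and bearings are known within $O(e^{-\ell})$ on a compact set of candidates containing $x$. All quantities are bounded, so the residual is known there within $O(e^{-\ell})$. Since $\operatorname{res}(x)=0$, a minimizer of the approximate residual has true residual $O(e^{-\ell})$. By (3), its error is $O(e^{-\ell})$.

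This proves Proposition 1. An agent that knows its gyroscope bias sends that bias, the value of $\Psi^a$ there, and its bearings. The receiver uses this value of $\Psi^a$ for all candidates compatible with the rounded bias. If the receiver is agent 2, it sends back the estimate.

**Taylor polynomials.** A derivative of order $d$ of $M^a(t;B)$, along unit directions in $B$, is a sum of $d!$ integrals over a simplex of volume $t^d/d!$. The integrands have norm at most one. Hence the derivatives of order $d$ of $\Psi^a$ are $O(n^d)$. On a ball of radius $\varrho$, the Taylor polynomial of degree $k$ has error
$$O\big((n\varrho)^{k+1}/(k+1)!\big).$$

For bounded $\varrho$, its coefficients are bounded after rescaling the ball to unit radius. For $k=O(\ell)$, rounding them to multiples of $e^{-\ell}/(k+1)^3$ costs $O((k+1)^3\ell)$ bits and adds an error $O(e^{-\ell})$.

**The first message.** Put $\ell_0=LW^{1-(4/3)^r}=LW^{-1/\gamma_r}$. Then $\ell_0\ge\log L$ and $\ell_1^4=LW\ell_0^3$. In particular, $\ell_1\ge L^{1/4}$.

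The map from the samples to $\Psi^a$ is Lipschitz in the supremum norm, uniformly in $N$. Rounded samples therefore cost $O(N\ell_1)$ bits. This is $O(LW)$ when the first term attains the minimum in (4).

A Taylor polynomial on the fixed ball needs degree $O(\ell_1/\log\ell_1)$, and so costs $O(\ell_1^4/\log^3L)$ bits. When the second term attains the minimum, $\ell_0=\log L$, and this cost is $O(LW)$.

**The later messages.** For large $L$, the announced radius satisfies $n\varrho\le e^{-\ell_{i-1}/2}$. The stated degree then gives error $O(e^{-\ell_i})$, with a constant independent of $i$. By (5), a message that is not skipped costs
$$O(\ell_i^4/\ell_{i-1}^3)=O(2^{i-r}LW).$$
The sum is $O(LW)$, uniformly in $r$. Replacing $L$ by $L+O(1)$ makes the final error at most $\varepsilon$. This proves the upper bound. ∎

## 5 Limitations of every protocol

We construct random admissible motions whose poses depend on the gyroscope bias through random polynomials. We then show that each short message can improve the receiver's knowledge only by a limited amount.

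### 5.1 The random motions

The motions are small perturbations of a reference motion, constructed in Appendix A.

**Lemma 4.** *For $n\ge n_0(\mathcal K)$ there are piecewise constant records $Y_a^*$ with readings bounded by one, a state $x^*$ in the interior of $\mathcal K$, and constants $\delta,\kappa_0>0$ with the following property. If*
$$N\ge1/\delta,\qquad|x-x^*|\le\delta,\qquad\int_0^n|Y_a-Y_a^*|\le\delta\quad(a=1,2),$$
*and the readings are bounded by $2+\max_a|B_\Omega^{a*}|$, then the instance is admissible for every $\kappa\ge\kappa_0$, with one camera or two.*

The perturbations occupy short time intervals, which we call *slots*. Let $\mathcal P_k$ be the space of real polynomials in three variables, of degree at most $k$ in each. Its dimension is $K=(k+1)^3$. For a polynomial or a triple of polynomials, $|P|$ is the Euclidean norm of the coefficients.

**Lemma 5.** *There is an absolute constant $\tau_0\in(0,1)$ with the following property. Let $h$ be a positive multiple of $1/N$ with $96Kh\le\tau_0$, and let $\mathcal B=[-h,h]^3$. There exist*

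- *a signal $\omega:[0,\tau)\to\mathbb R^3$, with $\tau\le96Kh$ and $|\omega|\le1$;*
- *a linear map $P\mapsto f_P$ from $\mathcal P_k^3$ to signals on $[0,\tau)$;*
- *maps $q^1,q^2,q^3:\mathcal B\to[-1,1]^3$, and $3\times3$ matrix functions $Z_\Omega,Z_A$ on $\mathcal B$.*

*All the signals are constant on consecutive pieces of length $h$. Let $\dot H=H[\omega-b]$ with $H(0;b)=I$, and put $P\langle b\rangle=(P_\nu(q^\nu(b)))_{\nu=1}^3$. Then, for $b\in\mathcal B$,*
$$\int_0^\tau H(s;b)f_P(s)\,ds=Z_\Omega(b)P\langle b\rangle,\qquad\int_0^\tau H(\underline s;b)f_P(s)\,ds=Z_A(b)P\langle b\rangle. \tag{6}$$
*Both matrices have least singular value at least $h^4/2$. Moreover,*
$$|q^\nu(b)-q^\nu(b')|\ge\tfrac12|b-b'|,\qquad\|f_P\|_\infty\le F|P|,\qquad F=8\sqrt K\,(4/h^2)^{3k}.$$

The proof is in Appendix B. It is essential that $3K$ coefficients are obtained from only $O(K)$ pieces.

**Levels.** We fix a small constant $\eta\le1/8$, and then take $N$ and $L$ large. The constants $c_0,c_3,c_*$ and the exponent in $\Lambda$ below do not depend on $\eta$.

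A *level* is a pair $(k,d)$. Level 0 is $(0,\log L)$. If $W<\eta^{-2}$, it is the only level. Otherwise, define
$$D_i=\tfrac L2(\eta W)^{1-(4/3)^{r-i}},\qquad i=0,\dots,r.$$
From (4) and $\eta W\ge1/\eta$ we obtain
$$D_r=\frac L2,\qquad\frac{D_i^4}{D_{i-1}^3}=\frac{\eta LW}{2},\qquad\frac{D_i}{D_{i-1}}\ge\eta^{-1/3}\ge2, \tag{7}$$
$$D_0\ge\tfrac12\eta^{-1/3}\log L,\qquad(D_1/D_0)^3\le\min\{\eta N,L^3\}. \tag{8}$$
Level $i\in\{1,\dots,r\}$ is given by
$$d_i=3D_{i-1},\qquad k_i+1=\Big\lfloor\frac{D_i}{c_*d_i}\Big\rfloor.$$
The constant $c_*\ge4$ is fixed in Appendix C. For small $\eta$, we have $k_i\ge0$. Since $K_i\le(D_i/D_{i-1})^3=\eta LW/(2D_i)$, we also have
$$K_i\le L^3,\qquad\sum_{i\ge1}K_i\le2\min\{\eta N,L^3\}.$$

**Records.** Take $h=\lceil NL^{-4}\rceil/N$, so that $L^{-4}\le h\le L^{-4}+1/N$. For each level, set
$$\sigma=K^{-1/2}\Big(\frac{h^3e^{-d}}{1728K}\Big)^{3k},\qquad\rho=\frac{h^4\sigma}{16KF^2}. \tag{9}$$

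Start from the sampled reference records. At the beginning of every period $[j,j+1)$, reserve two disjoint slots for each level. For each agent and each slot, draw an independent $P$ with coefficients uniform in $[-\rho,\rho]$. Then $\|f_P\|_\infty\le1/2$. With $\omega$ and $f_P$ translated to the slot, change the readings as follows.

- In the first slot, the gyroscope reads $B^{a*}_\Omega+\omega+f_P$.
- In the second slot, it reads $B^{a*}_\Omega+\omega$, and we add $f_P(s)/(j+1-\underline s-\frac1{2N})$ to the accelerometer reading.

The slots of one period last at most
$$192h\big(1+2\min\{\eta N,L^3\}\big)=O(\eta+1/N+1/L).$$
Thus Lemma 5 applies, the slots fit in the first half of the period, and the denominator above is at least $1/2$.

**States.** Let $B^a_\Omega=B^{a*}_\Omega+b_a$, with $b_a$ uniform in $\mathcal B$. Let the initial pose $\zeta_a$ be uniform in the ball of radius $1/L$ about its reference value. The variables $Y_a,b_a,\zeta_a$ of both agents are all independent. Initial velocities and accelerometer biases keep their reference values.

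Equation (2) now defines the motion, and the bearings are its exact bearings. For small $\eta$ and large $N,L$, every outcome is admissible by Lemma 4.

### 5.2 Two properties of these motions

Let $z_a$ consist of $b_a$, $\zeta_a$ and the $n$ later poses of agent $a$. The pairs $(Y_1,z_1)$ and $(Y_2,z_2)$ are independent. The scale $\lambda$ and the list $U$ of the bearings of both cameras are functions of $(z_1,z_2)$.

We use the following notation:

- $\mu_a$ is the law of $Y_a$, and $\mu_a(\cdot\mid z_a)$ is its conditional law;
- $\operatorname{vol}$ is the product of the law of $(b_a,\zeta_a)$ and the Riemannian volume on the $n$ later poses;
- $du$ is the uniform probability measure on lists of bearings.

Appendix C proves the next two lemmas.

**Lemma 6.** *There is $\Lambda=L^{O(1)}$ such that, given $(Y_a,z_a)$, the list $U$ has density at most $\Lambda$ with respect to $du$, and $(U,\lambda)$ has density at most $\Lambda$ with respect to $du\,d\lambda$. Also, $z_a$ has a density with respect to $\operatorname{vol}$. If $T_a$ is the set where this density is at least $1/L$, then $\Pr(z_a\notin T_a)=O(1/L)$.*

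**Lemma 7.** *Suppose $W\ge\eta^{-2}$ and $1\le i\le r$. For every measurable set $\mathcal A$ of records and every measurable $E$ with $\operatorname{vol}(E)\le Le^{-D_i}$,*
$$\Pr(Y_a\in\mathcal A,\ z_a\in E)\le2e^{-3D_{i-1}}\mu_a(\mathcal A)+e^{-c_0\eta LW},$$
*where $c_0>0$ depends only on $n$.*

Lemma 7 says that a short description of a record cannot confine the bias and the poses to a very small set.

### 5.3 Analytic derivation

Give $U$ to both agents. By fixing the shared randomness, it suffices to bound the success probability of a deterministic protocol of cost $C$ on our random instance. At each stage there are fewer than $2^{C+1}$ transcripts.

**The case $W<\eta^{-2}$.** For a fixed transcript, the output is a function of $(Y_1,U)$. By Lemma 6, this function is within $\varepsilon$ of $\lambda$ with probability at most $2\Lambda\varepsilon$. The success probability is therefore at most $2^{C+2}\Lambda e^{-L}$. For large $L$, success probability $2/3$ requires $C\ge L\ge\eta^2LW$.

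**The case $W\ge\eta^{-2}$.** Suppose that $C\le c_0\eta LW/2$. Take $\eta\le c_0/4$, and small enough that (8) gives $\Lambda\le e^{D_0}$. Then
$$2^{C+1}e^{-c_0\eta LW}\le2e^{-2L}. \tag{10}$$

Fix bearings $u$ and a partial transcript $\pi$. Let $\mathcal A_a(u,\pi)$ be the set of records on which agent $a$ sends its messages in $\pi$, when it receives the other messages in $\pi$. At each stage, the rectangles $\mathcal A_1\times\mathcal A_2$ partition the pairs of records. Hence
$$\sum_\pi\mu_1(\mathcal A_1)\mu_2(\mathcal A_2)=1,\qquad\sum_\pi\mathbf 1\{Y_1\in\mathcal A_1\}\,\mu_2(\mathcal A_2)=1. \tag{11}$$

Let $\Pi_i$ be the transcript of the first $i$ messages, and let $a$ be the sender of message $i$. Define the event
$$G_i=\Big\{\mu_a\big(\mathcal A_a(U,\Pi_i)\mid z_a\big)\le e^{D_i}\mu_a\big(\mathcal A_a(U,\Pi_i)\big)\Big\}.$$
Let $G_0$ be the certain event. We claim that
$$\Pr\big(G_{i-1}\cap G_i^c\cap\{z_a\in T_a\}\big)\le4e^{-D_{i-1}}. \tag{12}$$

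For fixed $u$ and $\pi$, put
$$E(u,\pi)=\{z\in T_a:\ \mu_a(\mathcal A_a\mid z)>e^{D_i}\mu_a(\mathcal A_a)\}.$$
By Markov's inequality, $z_a$ lies in this set with probability at most $e^{-D_i}$. By the definition of $T_a$, its volume is at most $Le^{-D_i}$.

Given $(z_1,z_2)$, the records are independent. The conditional probability of $\Pi_i=\pi$ is therefore
$$\mu_1(\mathcal A_1(U,\pi)\mid z_1)\ \mu_2(\mathcal A_2(U,\pi)\mid z_2).$$
Let $a'$ be the receiver. Its set $\mathcal A_{a'}$ is unchanged by message $i$. On $G_{i-1}$, its factor is thus at most $e^{D_{i-1}}\mu_{a'}(\mathcal A_{a'})$. This also holds for $i=1$, when that set contains all records. So the left side of (12) is at most
$$e^{D_{i-1}}\,\mathbb E\sum_\pi\mu_{a'}(\mathcal A_{a'}(U,\pi))\ \mu_a(\mathcal A_a(U,\pi)\mid z_a)\ \mathbf 1\{z_a\in E(U,\pi)\}.$$

The integrand depends only on $(U,z_a)$. By Lemma 6, this expression is at most
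$$\Lambda e^{D_{i-1}}\int\sum_\pi\mu_{a'}(\mathcal A_{a'}(u,\pi))\ \Pr\big(Y_a\in\mathcal A_a(u,\pi),\ z_a\in E(u,\pi)\big)\,du.$$
Lemma 7, together with (10) and (11), bounds it by
$$e^{2D_{i-1}}\big(2e^{-3D_{i-1}}+2e^{-2L}\big)\le4e^{-D_{i-1}}.$$
This proves (12). Since the $D_i$ at least double and $D_0\ge\log L$,
$$\Pr(G_r^c)\le\Pr(z_1\notin T_1)+\Pr(z_2\notin T_2)+4\sum_{i=1}^re^{-D_{i-1}}=O(1/L).$$

The last sender is agent 2, and the output is a function $\hat\lambda(Y_1,U,\Pi_r)$. Conditioning on $(Y_1,z_1,z_2)$ and using the definition of $G_r$ gives
$$\Pr\big(G_r,\ |\hat\lambda-\lambda|\le\varepsilon\big)\le e^{D_r}\,\mathbb E\sum_\pi\mathbf 1\{Y_1\in\mathcal A_1(U,\pi)\}\ \mu_2(\mathcal A_2(U,\pi))\ \mathbf 1\{|\hat\lambda(Y_1,U,\pi)-\lambda|\le\varepsilon\}.$$
By Lemma 6 and the second identity in (11), this is at most $2\Lambda\varepsilon e^{D_r}=2\Lambda e^{-L/2}$.

The protocol therefore succeeds with probability $O(1/L)$, uniformly in $r$. This proves the lower bound of Theorem 2, with $c_1=\min\{\eta^2,c_0\eta/2\}$. ∎

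## 6 Conclusion

The simulations in [1] show that the closed form tolerates accelerometer bias and is sensitive to gyroscope bias. This paper proves a corresponding distinction for communication. For noiseless, bounded and well-conditioned instances, with $N$ large and $\varepsilon$ small:

- Unknown accelerometer biases alone leave the cost at one message of $O(L)$ bits.
- Two unknown gyroscope biases raise the cost of $r$ messages to $\Theta(LW)$, with $W$ given by (4). A second camera does not change this order.
- Returning to $O(L)$ bits takes $\log_{4/3}\log\min\{N,L\}+O(1)$ messages.

These results are asymptotic, and the constants have not been optimized. The hard motions have bounded readings, but these can switch as often as every sample. The protocol does not account for local computation. The trade-off for band-limited motions, or at a fixed sensor noise level, is not determined here.

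## Appendix A. A well-conditioned reference motion

We prove Lemma 4 by the method of universal inputs [20]. We first work in the continuous model, in which $\underline s$ is replaced by $s$ in (1). Only the first camera is used, and we write $R_j=R^1_j$.

**Separating two states.** Let records be given up to an integer time $t$, and let $x\ne\tilde x$. We claim that some piecewise constant extension to a time $j\in\{t+1,t+2\}$, bounded by one, has $R_j(x)\times R_j(\tilde x)\ne0$.

Suppose not, and consider any extension bounded by $1/2$. Tildes denote quantities computed from $\tilde x$. Adding a small signal $f$ to $A^2$ on $(t,j)$ changes $R_j$ by
$$y=\int_t^j(j-s)G(s)f(s)\,ds,\qquad G(s)=M^1(j)^TOM^2(s).$$
Thus $(R_j+y)\times(\tilde R_j+\tilde y)=0$ for all small $f$.

The quadratic term, with $f$ concentrated near $s$, gives $G(s)v\times\tilde G(s)v=0$ for every $v$. Both matrices are rotations, so $G(s)=\tilde G(s)$. Hence $y=\tilde y$, and the linear term gives $R_j=\tilde R_j$.

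Differentiating $G=\tilde G$ gives $B^2_\Omega=\tilde B^2_\Omega$. Consequently $\tilde M^1(j)=\tilde OO^TM^1(j)$ for all these extensions. A variation $g$ of $\Omega^1$ changes $M^1(j)$, to first order, by $[\int_t^jM^1g]\,M^1(j)$. It follows that $\tilde M^1(s)=\tilde OO^TM^1(s)$ on $(t,j)$. Differentiating gives $B^1_\Omega=\tilde B^1_\Omega$, and then $O=\tilde O$.

With $\Delta$ denoting differences between the states, $R_j=\tilde R_j$ now reads
$$\Delta R+j\Delta V-O\Gamma^2_j\Delta B^2_A+\Gamma^1_j\Delta B^1_A=0.$$
For a fixed vector $v$, a variation $g$ of $\Omega^a$ changes $\Gamma^a_jv$, to first order, by
$$\int_t^jM^a(s')g(s')\times\Big(\int_{s'}^j(j-s)M^a(s)v\,ds\Big)ds'.$$
This vanishes for all $g$ only if $v=0$. Hence both $\Delta B^a_A$ vanish. Using both values of $j$ gives $\Delta R=\Delta V=0$, a contradiction.

**Separating all states.** The pairs $(x,\tilde x)$ for which all the cross products vanish form a real analytic set. A decreasing sequence of zero sets of real analytic functions becomes constant on every compact set [21]. By the claim, any remaining off-diagonal pair in $\mathcal K\times\mathcal K$ can be removed by an extension. After finitely many periods $n_0$, only the diagonal remains. For $n>n_0$, extend the records by zero. This defines $Y^*_a$.

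The states with every $R_j\ne0$ form a dense open set. On its intersection with the interior of $\mathcal K$, the bearing map is smooth and injective. By the constant rank theorem, it is an immersion at some point $x^*$. Therefore
$$x'\mapsto\big(R_j(x^*)\times R_j(x')\big)_j$$
vanishes on $\mathcal K$ only at $x^*$, and its differential there is injective.

**Stability.** Consider the instances in Lemma 4 as $\delta\to0$. By variation of constants, $M^a(\underline s;B)$ and its first derivatives in $B$ converge to their continuous reference values, uniformly in $s$ and bounded $B$. Thus the functions $R_j$ converge in $C^1$ on compact sets.

On a small convex coordinate ball about $x^*$, the differential of $x'\mapsto(R_j(x)\times R_j(x'))_j$ is then uniformly close to a fixed injective matrix. This map vanishes at $x'=x$, so its norm on the ball is at least $c|x'-x|$. On the rest of $\mathcal K$, its norm is bounded away from zero by compactness. Finally, every $|R_j(x)|$ is bounded above and away from zero. This gives (3) with a uniform $\kappa_0$, which we take larger than the bound on the readings. ∎

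## Appendix B. Writing polynomials into an inertial record

We prove Lemma 5. In this appendix, implied constants are absolute.

**The gyroscope signal.** We describe signals as words. The letters $e_i$ and $\bar e_i$ are pieces of length $h$ on which $\omega$ equals the $i$-th basis vector and its negative, respectively. With $m=2k+2$, define
$$w_1=e_1,\qquad w_2=w_1^m\,\bar e_1^{\,m}\,e_2,\qquad w_3=w_2^m\,\bar e_2^{\,m}\,e_3.$$
The first block of the slot is $w_3^m$. It has $m(2m^2+2m+1)\le4m^3=32K$ letters.

Let $\tau_i$ be the duration of $w_i$, and let $H_i(b)$ be the rotation it produces under the angular speed $\omega-b$. By construction, $H_i(0)=\exp(h[e_i])$.

For each $(a_1,a_2,a_3)\in\{0,\dots,m-1\}^3$, the block has the prefix $w_3^{a_3}w_2^{a_2}w_1^{a_1}$, followed by a letter $e_1$. Different triples select different pieces. Set $f=c_{a_1a_2a_3}e_2$ on the selected pieces, and $f=0$ elsewhere. Either integral in (6), taken over this block, equals
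$$\sum c_{a_1a_2a_3}H_3^{a_3}H_2^{a_2}H_1^{a_1}Je_2. \tag{13}$$
Here $J=\int_0^h\exp(s[e_1-b])\,ds$ for the first integral. For the second, $s$ is replaced by $\underline s$ in the exponential.

**Scalar polynomials.** The matrices $H_i$ do not commute, but their traces do. Define
$$q_i(b)=\frac{\operatorname{tr}H_i(b)-1-2\cos h}{2\tau_i\sin h},\qquad g_i(X)=\frac{X^2-2X\cos h+1}{2\tau_i\sin h}.$$
For a rotation $X$, the Cayley–Hamilton theorem gives
$$(\operatorname{tr}X-1)\,X(X-I)=(X^2+I)(X-I).$$
Hence, for $0\le\alpha\le k$,
$$q_i^\alpha H_i^k(H_i-I)=g_i(H_i)^\alpha H_i^{k-\alpha}(H_i-I).$$
The right side is a polynomial in $H_i$ of degree at most $m-1$. Its coefficients do not depend on $b$, and their absolute values sum to at most $2(4/h^2)^k$.

Multiply these identities in the order $i=3,2,1$ and take linear combinations. For every $\varphi\in\mathcal P_k$, we obtain coefficients for which (13) equals $\varphi(q(b))\,y(b)$, where $q=(q_1,q_2,q_3)$ and
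$$y=H_3^k(H_3-I)\,H_2^k(H_2-I)\,H_1^k(H_1-I)\,Je_2.$$
The coefficients are linear in $\varphi$, bounded by $F|\varphi|$, and the same for both choices of $J$.

**Estimates.** The whole slot will last at most $\tau_0$. For $b\in\mathcal B$, the matrices $H(s;b)$, $H_i^k$ and $J/h$ are therefore $I+O(\tau_0)$. Since $\|H_i(b)-H_i(0)\|\le\tau_i|b|$, we also have
$$H_i(b)=I+h[e_i]+O(\tau_0h). \tag{14}$$
As $[e_3][e_2][e_1]e_2=e_2$, it follows that $y=h^4(e_2+O(\tau_0))$.

The derivative of $H_i$ in a direction $v$ is $-[S_iv]H_i$, where $S_i=\int_0^{\tau_i}H(s;b)\,ds=\tau_i(I+O(\tau_0))$. Use (14), together with $\operatorname{tr}[v]=0$ and $\operatorname{tr}([v][e_i])=-2v\cdot e_i$. The derivative of $\operatorname{tr}H_i$ is then
$$2h\tau_i\big(v\cdot e_i+O(\tau_0)|v|\big).$$
Thus the Jacobian of $q$ is $I+O(\tau_0)$ on the convex set $\mathcal B$, and $q(0)=0$. For small $\tau_0$, the map $q^1=q$ has the required properties.

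**Three directions.** Append two more blocks, obtained by cyclically permuting the axes. They give $q^2$ and $q^3$. Use block $\nu$ for the polynomial $P_\nu$. The rotation accumulated before each block is $I+O(\tau_0)$. Hence (6) holds with
$$Z_\Omega,\ Z_A=h^4\big((e_2\ e_3\ e_1)+O(\tau_0)\big).$$
For small $\tau_0$, their least singular values are at least $h^4/2$. ∎

## Appendix C. Distribution of the poses

Fix an agent and omit its index. Let $\Phi_Y(b,\zeta)$ be the list of its $n$ later poses, as given by (2). Fix a level $(k,d)$. For $S\subset\mathcal B$, let $|S|$ be its normalized volume.

### C.1 Interpolation at random biases

Call $(b_1,\dots,b_K)\in\mathcal B^K$ *good* if
$$\sum_l|P\langle b_l\rangle|^2\ge\sigma^2|P|^2\quad\text{for all }P\in\mathcal P_k^3.$$

**Claim 1.** *If $|S|\ge e^{-d}$, at least half of $S^K$ consists of good tuples.*

We use the Brudnyi–Ganzburg inequality [22]. For a polynomial $\varphi$ of total degree at most $m$, a convex body $\mathcal V\subset\mathbb R^3$, and a subset $\mathcal E$ of positive Lebesgue measure, it states that
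$$\sup_{\mathcal V}|\varphi(\cdot)|\le\Big(\frac{12\operatorname{Leb}\mathcal V}{\operatorname{Leb}\mathcal E}\Big)^m\sup_{\mathcal E}|\varphi(\cdot)|.$$

Take $\mathcal V=[-1,1]^3$ and $m=3k$. By Bernstein's growth inequality, a univariate polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit circle. Apply this in each variable and use Parseval's identity. The coefficient norm of $\varphi\in\mathcal P_k$ is then at most $3^{3k}$ times its supremum on $\mathcal V$. Consequently, if $|\varphi|=1$ and $t>0$,
$$\operatorname{Leb}\{q\in\mathcal V:|\varphi(q)|<(t/288)^{3k}\}\le t. \tag{15}$$

Draw the $b_l$ independently and uniformly from $S$. By Lemma 5, each $q^\nu(b_l)$ has density at most $e^dh^{-3}$. For each $\nu$, form the $K\times K$ matrix whose row $l$ lists the monomials at $q^\nu(b_l)$. We bound its least singular value through the distances from each row to the span of the others, a standard device [23].

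Given the other rows, choose a unit vector $\varphi$ orthogonal to them. The distance of row $l$ from their span is at least $|\varphi(q^\nu(b_l))|$. Apply (15) with $t=h^3e^{-d}/(6K)$, and take a union bound over the $3K$ rows. With probability at least $1/2$, all these distances are at least $(t/288)^{3k}$.

The norms of the columns of an inverse matrix are the reciprocals of these distances. Each of the three least singular values is thus at least $K^{-1/2}(t/288)^{3k}=\sigma$. This proves Claim 1.

### C.2 Joint density

**Claim 2.** *For a fixed $\zeta$ and a good tuple, the random vector $(\Phi_Y(b_l,\zeta))_{l\le K}$ has density at most $e^{c_3K(k+1)d}$, where $c_3$ depends only on $n$.*

Condition on the coefficients of all other levels. Give $SO(3)$ the rotation-angle metric. It is invariant under left and right multiplication, and it dominates the distance in operator norm.

In a slot that perturbs the gyroscope, the rotation is $X_P(s;b)H(s;b)$, where
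$$\dot X_P=X_P[Hf_P],\qquad X_P(0;b)=I.$$
For two coefficient vectors $P,P'$,
$$X_P(\tau)X_{P'}(\tau)^T-I=\int_0^\tau X_P\,[Hf_{P-P'}]\,X_{P'}^T\,ds.$$
Both $X_P$ and $X_{P'}$ stay within $\sqrt{3K}F\rho$ of $I$. By (6), the right side therefore differs from $[Z_\Omega(b)(P-P')\langle b\rangle]$ by at most $2\sqrt{3K}F^2\rho\,|P-P'|$.

Goodness and (9) now give
$$\Big(\sum_l\operatorname{dist}\big(X_P(\tau;b_l),X_{P'}(\tau;b_l)\big)^2\Big)^{1/2}\ge\Big(\frac{h^4\sigma}2-2\sqrt3KF^2\rho\Big)|P-P'|\ge\frac{h^4\sigma}4|P-P'|.$$
So the map from the coefficient cube to $SO(3)^K$ has a Lipschitz inverse on its image. Both spaces have dimension $3K$. The image of the uniform law therefore has density at most
$$\Big(\frac{2}{h^4\sigma\rho}\Big)^{3K}. \tag{16}$$

Reveal the gyroscope coefficients of this level one period at a time. Given the earlier ones, the orientations at image $j+1$ are obtained from the $X_P(\tau;b_l)$ by fixed left and right multiplications. Their conditional density is bounded by (16).

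Then reveal the accelerometer coefficients one period at a time. They affect neither the orientations nor the positions at earlier images. The denominator chosen in Section 5.1 cancels the weight $j+1-s$ in (1), after integration over each sample. Hence the position at image $j+1$, for the bias $b_l$, is a fixed vector plus a fixed rotation of $Z_A(b_l)P\langle b_l\rangle$. The resulting affine map into $\mathbb R^{3K}$ has least singular value at least $h^4\sigma/2$. Its conditional density is also bounded by (16).

The joint density is at most the product of these $2n$ bounds. Since $h\ge L^{-4}$, $K\le L^3$ and $d\ge\log L$, (9) gives
$$\log\frac2{h^4\sigma\rho}=O((k+1)d)$$
with an absolute constant. This proves Claim 2.

### C.3 Proof of Lemma 6

At level 0, we have $K=\sigma=1$, so every single bias is good. By Claim 2, the later poses have density $L^{O(1)}$ given $(b,\zeta)$. In particular, $z_a$ has a density with respect to $\operatorname{vol}$. All positions are bounded, so $z_a$ lies in a set of volume $O(1)$. This gives $\Pr(z_a\notin T_a)=O(1/L)$.

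The initial pose has density $O(L^6)$. Thus the $n+1$ poses of either agent have joint density $L^{O(1)}$ on a bounded set.

Condition on $(Y_a,z_a)$, which does not change the law of the other agent's poses. At each image, write the other agent's position in polar coordinates in the frame of agent $a$. These coordinates are the distance and the bearing $u^a_j$, and their Jacobian is bounded above. For fixed positions, the volume on the other agent's orientation projects to a constant multiple of the uniform measure on its bearing. Integrating out the remaining bounded variables gives both density bounds. ∎

### C.4 Proof of Lemma 7

Set $c_*=4(c_3+2)$, and use level $i$, so that $d=3D_{i-1}$. Let $E_{b,\zeta}$ be the slice of $E$ at $(b,\zeta)$. Call it *large* if its volume exceeds $e^{-D_i/2}$.

By Markov's inequality, the slice is large with probability at most $Le^{-D_i/2}\le e^{-d}$. This event is independent of $Y$, so it contributes at most $e^{-d}\mu(\mathcal A)$ to the probability in the lemma.

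For the other slices, fix $\zeta$ and define
$$S(Y)=\{b\in\mathcal B:\ E_{b,\zeta}\text{ is not large and }\Phi_Y(b,\zeta)\in E_{b,\zeta}\}.$$
Draw $b_1,\dots,b_K$ uniformly from $\mathcal B$, independently of each other and of $Y$. Consider the event that the tuple is good and lies in $S(Y)^K$. Claim 1 bounds its probability from below, and Claim 2 bounds it from above:
$$\tfrac12e^{-Kd}\Pr\big(|S(Y)|\ge e^{-d}\big)\le e^{c_3K(k+1)d}\,e^{-KD_i/2}.$$

Since $(k+1)d\le D_i/c_*$, it follows that
$$\Pr\big(|S(Y)|\ge e^{-d}\big)\le e^{(c_3+2)K(k+1)d-KD_i/2}\le e^{-KD_i/4}.$$
Also, $k+1\ge D_i/(6c_*D_{i-1})$. By (7),
$$\frac{KD_i}4\ge\frac{D_i^4}{4(6c_*)^3D_{i-1}^3}=c_0\eta LW,\qquad c_0=\frac1{8(6c_*)^3}.$$

For this $\zeta$, the slices that are not large therefore contribute
$$\mathbb E\big[\mathbf 1\{Y\in\mathcal A\}\,|S(Y)|\big]\le e^{-d}\mu(\mathcal A)+e^{-c_0\eta LW}.$$
Averaging over $\zeta$ and adding the large slices proves the lemma. ∎
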